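# Sample-Optimal Graph-Structured Sparse Recovery in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegde, Indyk, and Schmidt showed that a $d$-dimensional vector whose $s$ large coefficients form a few clusters in a graph can be recovered from $n$ observations, often with $n=O(s)$, in time nearly linear in the size of the graph. We show that the running time can scale with $s$ instead. For grids and the Earth Mover Distance model, $O(n)$ observations allow decoding in time $s\cdot\mathrm{polylog}\,d$. For trees, planar graphs, and all other graphs with strongly sublinear separators, they allow time $sd^{\varepsilon}$. On arbitrary graphs, time $sd^\varepsilon$ is possible from $O(n\log\log d)$ observations that do not depend on the graph. We prove that the factor $\log\log d$ is necessary for such observations when the decoder reads the graph through queries.

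## 1. Introduction

Research on sparse recovery has improved the basic theory in two directions. The first exploits *structure*. If the large coefficients of a signal form trees or clusters, the number of observations drops from $O(s\log\frac ds)$ to as few as $O(s)$ (Baraniuk et al., 2010; Huang et al., 2011). The second exploits the freedom to *design* the observations. With a suitable matrix, decoding takes time $s\cdot\mathrm{polylog}\,d$, so the decoder never looks at most coordinates (Gilbert et al., 2010; Nakos & Song, 2019).

The two improvements appear to exclude each other. A sublinear-time decoder finds a coefficient by reading its address off the observations, which costs about $\log\frac ds$ observations per coefficient. This is exactly the cost that structure is meant to remove. A structured decoder avoids it by correlating the observations with all $d$ columns and searching the result for a pattern. Can one scheme have both advantages?

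We study this question in the weighted graph model of Hegde et al. (2015a). That work assesses a sparsity framework by its generality, statistical efficiency, and computational efficiency, and our results read as follows in those terms.

**Generality.** Every instance of the model can be decoded in time close to the sparsity.

**Statistical efficiency.** On grids, trees, planar graphs, and many other families, the speedup costs only a constant factor in observations. On arbitrary graphs it costs a factor $\log\log d$, which is tight for matrices chosen without knowledge of the graph.

**Computational efficiency.** For clustered images, the running time is within polylogarithmic factors of the time needed to write down the answer.

Section 2 states the results, and Sections 3 to 5 develop the algorithms. The supplementary material after the references contains all proofs.

**Basic notation.** We write $\|\cdot\|$ for the $\ell_2$-norm and $\beta_S$ for the vector that agrees with $\beta$ on $S$ and is zero elsewhere. The symbol $\log t$ means $\max(1,\log_2t)$, and $\tilde O$ hides factors polylogarithmic in $d$. Throughout, $d$ is sufficiently large.

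**Recovery schemes.** A random matrix $X\in\mathbb R^{m\times d}$ is *normalized* if $\mathbb E\|Xz\|^2\le\|z\|^2$ for all $z$. A *scheme* consists of a normalized random matrix and a decoder. It *recovers* a family of supports $\mathbb M$ if, for every $\beta\in\mathbb R^d$ and $e\in\mathbb R^m$, the decoder maps $y=X\beta+e$ to a vector $\hat\beta$ that with probability at least $0.9$ satisfies

$$\|\beta-\hat\beta\|\le C\Delta,\qquad \Delta=\min_{S\in\mathbb M}\|\beta-\beta_S\|+\|e\|+d^{-10}\|\beta\|. \tag{1}$$

Here $C$ is a constant. The last term accounts for finite precision, and any constant can replace the exponent 10.

The guarantee is of the "for each" type: $\beta$ and $e$ are fixed before $X$ is drawn. It is therefore not uniform, as guarantees based on the restricted isometry property are, but it does not require $\beta$ to lie in the model. Running times count arithmetic operations. The decoder has random access to a stored description of $X$ and to adjacency lists sorted by weight. Drawing $X$ is not part of decoding.

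## 2. Our contributions

### 2.1. Weighted graph model (WGM)

Let $G=([d],E)$ have edge weights $w:E\to\mathbb N$. Its *weight-degree* $\rho\ge1$ bounds the number of edges of any one weight at any one vertex.

**Definition 1** (Hegde et al., 2015a)**.** The $(G,s,g,B)$-WGM consists of the vertex sets of forests in $G$ with at most $s$ vertices, at most $g\le s$ components, and total weight at most $B$.

The original definition has exactly $s$ vertices and $g$ components, so it describes a subfamily of this one. Hegde et al. recover the WGM from $O(n)$ observations, where

$$n=s\Big(\log\rho+\log\frac Bs\Big)+g\log\frac dg. \tag{2}$$

We assume that $B$ and the weights are polynomially bounded, so $\log d\le n=\tilde O(s)$.

For connected graphs with bounded degree, unit weights, and $B=s$, we have $n=\Theta(s+g\log\frac dg)$. This is optimal regardless of running time. The first term is needed by a dimension count, and the second because the model contains all $g$-sparse vectors (Do Ba et al., 2010; Price & Woodruff, 2011).

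### 2.2. Sample-optimal recovery in sublinear time

Our first theorem covers clustered images and the Earth Mover Distance (EMD) model. The vertices of the *EMD graph* form an array. Any two vertices in neighboring columns are adjacent, with weight equal to the difference of their rows.

**Theorem 2.** *Let $G$ be a grid of fixed dimension or the EMD graph. There is a scheme that recovers the $(G,s,g,B)$-WGM from $O(n)$ observations in time $\tilde O(s)$.*

A graph has *strongly sublinear separators* if, for a fixed $\alpha>0$, every $k$-vertex subgraph can be broken into components of size at most $2k/3$ by deleting $O(k^{1-\alpha})$ vertices. Examples include trees, planar graphs, and all graphs excluding a fixed minor (Alon et al., 1990).

**Theorem 3.** *Let $G$ have strongly sublinear separators and let $1/\log d\le\varepsilon\le1/2$. There is a scheme that recovers the $(G,s,g,B)$-WGM from $O(n\log^2\frac1\varepsilon)$ observations in time $\tilde O(sd^\varepsilon)$. All constants depend only on the separator bound.*

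Constant $\varepsilon$ gives $O(n)$ observations. At the other extreme, $O(n(\log\log d)^2)$ observations give time $\tilde O(s)$.

### 2.3. Recovery on arbitrary graphs

The matrices above are built from partitions of $G$ that cut few edges. Expanders have no such partitions, so general graphs require a different algorithm.

**Theorem 4.** *Fix $\varepsilon>0$. There is a normalized random matrix with $O(n\log\log d)$ rows, depending only on $d$, $n$, and $\varepsilon$, from which every WGM on $d$ vertices with parameter $n$ can be recovered in time $\tilde O(sd^\varepsilon)$.*

This decoder needs no preprocessing of $G$. Among such schemes, its sample complexity is optimal even for trees.

**Theorem 5.** *Fix $\varepsilon>0$ and $C\ge1$, and let $3\log d\le s\le d^{1-\varepsilon}$. There is a $d$-vertex tree with unit weights and maximum degree 3 for which the following holds. Suppose one scheme recovers the $(G,s,1,s)$-WGM, with constant $C$, for every relabeling $G$ of this tree. Suppose its decoder accesses $G$ only through at most $d^{1-\varepsilon}$ adjacency queries and outputs at most $d^{1-\varepsilon}$ nonzeros. Then*

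$$m=\Omega(s\log\log d).$$

*If the matrix is i.i.d. Gaussian, then $m=\Omega(s\log d)$.*

In this theorem $n=\Theta(s)$. Gaussian observations therefore lose the entire benefit of structure once the decoder may read only a polynomially small part of the graph. The theorem does not apply to decoders that preprocess all of $G$.

### 2.4. Improvements for existing sparsity models

*Table 1. Previous running times are for $O(n)$ observations (Hegde et al., 2014; 2015a). Except in the EMD row, degrees are bounded and weights are one. The EMD array has height $h$, and $\varepsilon>0$ is any constant.*

| Model | Previous time | Our observations | Our time |
|---|---|---|---|
| Grid clusters | $\tilde O(d)$ | $O(s+g\log\frac dg)$ | $\tilde O(s)$ |
| EMD | $\tilde O(dh)$ | $O(s\log\frac Bs+g\log\frac dg)$ | $\tilde O(s)$ |
| Trees ($s\ge\log d$) | $\tilde O(d)$ | $O(s)$ | $\tilde O(sd^\varepsilon)$ |
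| Planar or minor-free clusters | $\tilde O(d)$ | $O(s+g\log\frac dg)$ | $\tilde O(sd^\varepsilon)$ |
| General graph clusters | $\tilde O(d)$ | $O(n\log\log d)$ | $\tilde O(sd^\varepsilon)$ |

### 2.5. Comparison to related work

The closest work is Hegde et al. (2015a), whose projection algorithms we use as subroutines. Later papers sharpened the projections for particular models (Backurs et al., 2017; Huang et al., 2017) and proved lower bounds for the WGM (Barik et al., 2017). These algorithms all process a vector of length $d$.

For unstructured sparsity, Gilbert et al. (2010) and Nakos & Song (2019) achieve time $\tilde O(s)$ with $O(s\log\frac ds)$ observations. The latter also note an extension to disjoint blocks, which covers clusters on a line. In two dimensions a thin cluster fills little of each block it meets, and a reduction to square blocks costs $\Theta(s\sqrt{\log d})$ observations.

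A preprint of Kyrillidis & Cevher (2012) pursues our goal with Gaussian matrices and time at least quadratic in $s$. It replaces the gradient by a multiplicative tail approximation. Such an approximation can be zero (Hegde et al., 2015b, Section 3), and Theorem 5 limits what Gaussian matrices can achieve.

Several of our tools have clear predecessors:

- Edge lengths follow the coding view of Huang et al. (2011).
- Our embedding flattens vectors with an uncertainty principle, as in Indyk (2007). See also Dirksen et al. (2024).
- The sign iteration comes from Foucart & Lecué (2017), and head boosting from Hegde et al. (2015b).
- Lemma 9 adapts the interval forest of Nakos & Song (2019).
- Partitions like those in Lemma 11 were obtained by Klein et al. (1993) for minor-free graphs and by Dvořák (2016) for bounded-degree graphs with small separators. Dvořák & Sereni (2020) determined the exponential size bound for planar graphs.
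- Lemma 12 builds on precision sampling (Andoni et al., 2011; Jowhari et al., 2011). We spend fresh samplers in rounds, as Ahn et al. (2012) do.
- The lower bound uses the Gaussian noise instance of Price & Woodruff (2011).

## 3. Estimation on a subgraph

Our decoders first find a small subgraph that carries most of the signal and then estimate the signal on it. We begin with the second step.

### 3.1. Edge lengths

Give each edge $f$ the *length* $\ell(f)=\lceil\log_2(4\rho(w(f)+1)^2)\rceil$. Distances and balls always refer to these lengths. For a subgraph $H$, let $\mathbb F_H(K,L)$ be the family of vertex sets covered by a forest in $H$ with at most $K$ components and length at most $L$. The parameters $K$ and $L$ add under unions.

**Lemma 6.**

*(a) The sum of $2^{-\ell(P)}$ over all walks $P$ starting at a given vertex is at most 2. In particular, a ball of radius $r$ has at most $2^{r+1}$ vertices.*

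*(b) Every forest in Definition 1 has length at most $5n$.*

*(c) If $H$ has at most $u$ vertices, then $\mathbb F_H(K,L)$ has $2^{O(L+K\log(u/K))}$ maximal members, each of size at most $K+L$.*

### 3.2. A fast embedding

We need a matrix with optimally few rows that can be multiplied quickly on a set of columns not known in advance. Embedding into $\ell_1$ makes this possible at every sparsity.

**Lemma 7.** *Fix $\delta>0$. There is $c>0$ such that for all $m,u\le\mathrm{poly}(d)$, some normalized random matrix $Y\in\mathbb R^{m\times d}$ has the following properties.*

*(a) Any $u$ of its columns form a matrix that can be applied, as can its transpose, in time $\tilde O(u+m)$.*

*(b) Fix at most $2^{cm}$ supports, each of size at most $cm$, whose union has size at most $u$. With probability $0.99$, every $z$ supported on one of them satisfies*

$$(1-\delta)\|z\|\le\kappa\|Yz\|_1\le(1+\delta)\|z\|,\qquad\kappa=\sqrt{\pi/(2m)}. \tag{3}$$

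Combining this embedding with approximate projections gives a procedure ESTIMATE, which takes a subgraph as input.

**Theorem 8.** *Let $m$ be a sufficiently large multiple of $L+K\log\frac uK$. Fix $\beta$, $e$, a subgraph $H^*$ with at most $u$ vertices, and $S^*\in\mathbb F_{H^*}(K,L)$. With probability $0.98$ over $Y$, the following holds simultaneously for all $H\subseteq H^*$ and all $T\subseteq S^*$ with $T\in\mathbb F_H(K,L)$. Given $Y\beta+e$,* ESTIMATE$(H)$ *returns an $O(K+L)$-sparse vector $z$ with*

$$\|\beta-z\|=O\big(\|\beta-\beta_T\|+\|e\|+d^{-10}\|\beta\|\big)$$

*in time $\tilde O(u+m+|E(H)|)$.*

## 4. Locating clusters with graph partitions

A single coefficient cannot pay for its own address, but many nearby coefficients can pay for a shared one. We therefore hash whole parts of a partition together.

### 4.1. Searching a hierarchy

**Lemma 9.** *Partition $[d]$ into parts, and arrange the parts in groups of at most $M$ parts, where $M\ge\log d$. For each $k$ there is a normalized random matrix $X$ with $O(k\log M)$ rows and $\tilde O(1)$ nonzeros per column, together with a procedure* LOCATE*. Given $Xx+e$ and a list of at most $3k$ groups, it returns at most $3k$ parts in time $\tilde O(k)$.*

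*Fix $x$, $e$, the list, and at most $k$ special parts with union $T$. Let $\sigma\ge\|x-x_T\|+\|e\|$. There is an event $\mathcal G$ of probability at least $1-1/\log d$ such that every special part $P$ in a listed group satisfies*

$$\|x_P\|^2\cdot\Pr[\mathcal G\text{ holds and }P\text{ is not returned}]=O(\sigma^2/k).$$

Running LOCATE on successively finer partitions reduces recovery to a question about the graph.

**Theorem 10.** *Let $\mathcal P_1,\dots,\mathcal P_t$ be random partitions of $[d]$, each refining the previous one, with $t=O(\log\log d)$. Let $k_1\le\dots\le k_t$ be integers and $M_1\ge\dots\ge M_t\ge\log d$. Suppose that for every $j$:*

- *all parts of $\mathcal P_j$ have at most $M_j$ vertices;*
- *for every forest in Definition 1, deleting the edges cut by $\mathcal P_j$ leaves at most $k_j$ components in expectation.*

*Put $M_0=\lceil d/k_1\rceil$. Then the WGM can be recovered from $O(n+t\sum_{j=1}^tk_j\log M_{j-1})$ observations in time $\tilde O(n+k_tM_t^2)$.*

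### 4.2. Constructing the partitions

Randomly shifted boxes give Theorem 2. For Theorem 3 we use the following lemma. Its exponential size bound is what the argument needs: the support meets $O(n/r)$ parts at scale $r$, and each can be identified within its parent using $O(r)$ observations.

**Lemma 11.** *If $G$ has strongly sublinear separators and $r\ge1$, there is a random partition into parts of size $2^{O(r)}$ that cuts each edge $f$ with probability at most $2\ell(f)/r$.*

Our proof establishes existence by duality. For minor-free graphs, the decomposition of Klein et al. (1993), together with Lemma 6(a), gives a polynomial-time construction.

## 5. Locating clusters by sampling

On a general graph, we cut the unknown support into $K=O(n/\log d)$ pieces of diameter $r\approx\frac\varepsilon4\log d$. One vertex per piece is enough, since the ball around it is small and contains the piece. We find such *seeds* by sampling coordinates of the residual in proportion to their energy.

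**Lemma 12.** *Fix a constant $C'$, and let $k\ge1$ and $2\le Q\le\mathrm{polylog}\,d$. There is a normalized random matrix $X$ with $O(k\log Q\log d)$ rows and $\tilde O(1)$ nonzeros per column, a number $N_0=\tilde O(k)$, and a procedure* SAMPLE*. Given $Xv+e$ for fixed $v$ and $e$, it returns $\tilde O(k)$ coordinates in time $\tilde O(k)$, with the following guarantees.*

*(a) With probability $1-d^{-2}$, for every returned $i$, fewer than $N_0$ other coordinates $j$ have $|v_j|\ge|v_i|$.*

*(b) Suppose $W>0$ and $\|v\|^2+\|e\|^2\le C'W$. If $v_i^2\ge W/(kQ)$ for all $i$ in a set $P$, then some element of $P$ is returned with probability at least $\frac14\min(1,k\|v_P\|^2/W)$.*

Algorithm 1 uses independent sampling matrices $X_1,\dots,X_I$ with observations $y_1,\dots,y_I$, and a single matrix $Y$ for all calls to ESTIMATE.

> **Algorithm 1** SAMPLE-AND-GROW
>
> Start with $\Sigma=U=\emptyset$ and $\hat\beta=0$. For $j=1,\dots,I$:
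>
> 1. Add to $\Sigma$ the coordinates outside $U$ returned by SAMPLE$(y_j-X_j\hat\beta)$.
> 2. Let $U$ be the set of vertices within distance $r$ of $\Sigma$.
> 3. Let $H$ consist of the vertices within distance $2r$ of $\Sigma$ and the edges of length at most $r$ between them.
> 4. Set $\hat\beta$ to the restriction of ESTIMATE$(H)$ to $U$.
>
> Return $\hat\beta$.

In expectation, each round either finds many new pieces or removes a constant fraction of the missing energy. The subgraph $H$ depends on $Y$, which could invalidate Theorem 8. Lemma 12(a) prevents this by confining all seeds to a small set determined by $\beta$ alone.

The factor $\log Q=O(\log\log d)$ is the price of not knowing how many large coefficients a piece contains. The proof of Theorem 5 shows that a graph-independent matrix must pay separately for each of the possibilities $1,2,4,\dots,\log d$.

## 6. Further applications and open problems

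**Nearly-linear time at every sparsity.** The nearly-linear total running time of Hegde et al. (2015a) requires $s\le d^{1/2-\mu}$ for some $\mu>0$. Taking $H=H^*=G$ in Theorem 8 gives guarantee (1) from $O(n)$ observations in time $\tilde O(d+|E|)$, for every graph and every $s$.

**Remaining gaps.** We do not know whether trees admit $O(n)$ observations and time $\tilde O(s)$ simultaneously. It is also open whether a matrix tailored to an expander can avoid the factor $\log\log d$, and whether our bounds hold with a uniform guarantee.

## References

Ahn, K. J., Guha, S., and McGregor, A. Analyzing graph structure via linear measurements. *SODA*, 2012.

Alon, N., Seymour, P., and Thomas, R. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.

Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.

Backurs, A., Indyk, P., and Schmidt, L. Better approximations for tree sparsity in nearly-linear time. *SODA*, 2017.

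Baraniuk, R., Cevher, V., Duarte, M., and Hegde, C. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.

Barik, A., Honorio, J., and Tawarmalani, M. Information theoretic limits for linear prediction with graph-structured sparsity. arXiv:1701.07895, 2017.

Dirksen, S., Mendelson, S., and Stollenwerk, A. Fast metric embedding into the Hamming cube. *SIAM J. Comput.*, 2024.

Do Ba, K., Indyk, P., Price, E., and Woodruff, D. Lower bounds for sparse recovery. *SODA*, 2010.

Dvořák, Z. Sublinear separators, fragility and subexponential expansion. *European J. Combin.*, 2016.

Dvořák, Z. and Sereni, J.-S. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 2020. arXiv:1907.12634.

Foucart, S. and Lecué, G. An IHT algorithm for sparse recovery from subexponential measurements. *IEEE Signal Process. Lett.*, 2017.

Gilbert, A., Li, Y., Porat, E., and Strauss, M. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.

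Hegde, C., Indyk, P., and Schmidt, L. Nearly linear-time model-based compressive sensing. *ICALP*, 2014.

Hegde, C., Indyk, P., and Schmidt, L. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015a.

Hegde, C., Indyk, P., and Schmidt, L. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015b. arXiv:1406.1579.

Huang, J., Zhang, T., and Metaxas, D. Learning with structured sparsity. *JMLR*, 2011.

Huang, L., Jin, Y., Li, J., and Wang, H. Improved algorithms for structured sparse recovery. arXiv:1701.05674, 2017.

Indyk, P. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. *STOC*, 2007.

Jowhari, H., Sağlam, M., and Tardos, G. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.

Klein, P., Plotkin, S., and Rao, S. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

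Kyrillidis, A. and Cevher, V. Sublinear time, approximate model-based sparse recovery for all. arXiv:1203.4746, 2012.

Lipton, R. and Tarjan, R. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

Nakos, V. and Song, Z. Stronger $\ell_2/\ell_2$ compressed sensing; without iterating. *STOC*, 2019.

Nelson, J. and Nguyen, H. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.

Price, E. and Woodruff, D. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

---

# Supplementary material

Throughout, $S$ is a support attaining the minimum in (1), and $F$ is its forest. We use two constructions repeatedly.

A *table* for a partition of the coordinates assigns each part a uniformly random row. Column $i$ has a single $N(0,1)$ entry, in the row of its part. All choices are independent. Tables are normalized, and the default partition is into singletons.

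To *stack* $t$ normalized matrices, we place them on top of each other and scale by $t^{-1/2}$. The result is normalized. After the decoder undoes the scaling, block $j$ has noise $e_j$ with $\frac1t\sum_j\|e_j\|^2=\|e\|^2$.

## A. Proofs for Section 3

### A.1. Proof of Lemma 6

(a) At any vertex, $\sum_f2^{-\ell(f)}\le\frac14\sum_{w\ge0}(w+1)^{-2}<\frac12$. Hence walks with $j$ edges contribute at most $2^{-j}$.

(b) By concavity of the logarithm, the length is at most $s(3+\log\rho+2\log_2(1+B/s))\le5n$.

(c) There are $2^{O(K\log(u/K))}$ ways to choose at most $K$ roots. Euler tours turn a forest with these roots into a tuple of walks of total length at most $2L$. By (a), there are at most $2^{K+2L}$ such tuples. The size bound holds because every edge has length at least one. ∎

### A.2. Proof of Lemma 7

Let $\eta$ be a small constant depending on $\delta$. We use two published facts.

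1. (Nelson & Nguyen, 2013.) There is a normalized random matrix $\Pi$ with $\tilde O(u)$ rows and $\tilde O(1)$ nonzeros per column with the following property. For any fixed subspace of dimension at most $u$, it preserves all norms in that subspace within $1\pm\eta$ with probability $0.999$.
2. (Rudelson & Vershynin, 2008, the Rademacher estimate applied to Hadamard rows.) Let $\Psi$ be the orthogonal $N\times N$ Walsh–Hadamard matrix and $D$ a random diagonal sign matrix. Then $\mathbb E\max_{|T|\le q}\|(\Psi D\Psi)_{T,T}\|=O(\sqrt{q/N}\log^2N)$.

Pad $\Pi$ with zero rows to a power of two $N=\tilde O(u+m)$ such that $N/\log^4N$ exceeds a large multiple of $m$. Let $\Theta$ be the stack of $\Psi D_1,\dots,\Psi D_R$, with $R=\lceil\eta^{-2}\rceil$ independent sign matrices. This is an isometry. Let $Z$ be a table with $m$ rows and set $Y=Z\Theta\Pi$. Then $Y$ is normalized and satisfies (a).

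*Flattening.* The Gram matrix of any $m$ rows of $\Theta$ has diagonal blocks $I/R$. Its other blocks are submatrices of $\Psi D_iD_j\Psi/R$. By Fact 2 with $q=2m$, with probability $0.999$ all these Gram matrices have norm at most $2\eta^2$.

Consequently, every unit vector $v$ in the range of $\Theta$ has energy at most $2\eta^2$ on its $m$ largest entries. Deleting those entries leaves a vector $v'$ with

$$\|v'\|^2\ge1-2\eta^2,\qquad \sum_j(v'_j)^4\le\|v'\|_\infty^2\le2\eta^2/m.$$

*Hashing.* Fix such a $v$. Let $a_i$ and $a_i'$ be the energies of $v$ and $v'$ that $Z$ hashes to row $i$, and put $\phi=\sum_i\min(a_i',1/m)$. Each $a_i'$ has mean $\|v'\|^2/m$ and variance at most $2\eta^2/m^2$. Hence

$$\mathbb E\phi\ge1-\sum_i\mathbb E|a_i'-1/m|\ge1-2\eta^2-\sqrt2\eta\ge1-2\eta.$$

Rehashing coordinate $j$ changes $\phi$ by at most $(v_j')^2$. By McDiarmid's inequality, $\phi\ge1-3\eta$ except with probability $\exp(-m)$.

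*Gaussian coefficients.* Given the hashing, $\kappa\|Zv\|_1$ has mean $\sum_i\sqrt{a_i/m}\in[\phi,1]$. It is a $\kappa$-Lipschitz function of the Gaussian entries. It therefore lies within $4\eta$ of 1 except with probability $3\exp(-\eta^2m/\pi)$.

Apply Fact 1 to the coordinate subspace on the union of the supports. Then take a union bound over $\eta$-nets of the unit spheres in the images of the support subspaces under $\Theta\Pi$. These nets have at most $(6/\eta)^{cm}$ points in total. For small $c$, the standard extension from a net to the sphere gives (3) with distortion $O(\eta)\le\delta$. ∎

### A.3. Proof of Theorem 8

By increasing $L$, we may assume $K\le L$. Write $\mathbb F^j=\mathbb F_H(jK,jL)$. For a vector $b$ on $V(H)$, Theorems 9 (with $\nu=3$) and 11 of Hegde et al. (2015a) give two algorithms, each running in time $\tilde O(|V(H)|+|E(H)|+jL)$:

- $\mathrm{Tail}_j(b)$ returns $\Gamma\in\mathbb F^{30j}$ with $\|b-b_\Gamma\|\le2\|b-b_{\Gamma'}\|$ for all $\Gamma'\in\mathbb F^j$.
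- $\mathrm{Head}_j(b)$ returns $\Gamma\in\mathbb F^{30j}$ with $\|b_\Gamma\|^2\ge\|b_{\Gamma'}\|^2/14$ for all $\Gamma'\in\mathbb F^j$.

To match their exact cardinality conventions, add a disjoint unit-length path of $4jL$ vertices with zero coefficients, and use the parameters $(4jL,\,jK+1,\,5jL)$. Any forest defining a member of $\mathbb F^j$ can be padded on this path to meet those parameters.

Choose constants $\delta$ and $p$ with $3\sqrt\delta+\sqrt{56/p}+4\delta\le1/6$, and let $A=\kappa Y$. By Lemmas 6(c) and 7, with probability $0.99$, (3) holds on $\mathbb F_{H^*}(1000pK,1000pL)$. By Markov's inequality, with probability $0.99$, $\|Y(\beta-\beta_{S^*})\|\le10\|\beta-\beta_{S^*}\|$. Assume both events. For every admissible $T$, we then have $\kappa y=A\beta_T+\xi$, where

$$\|\xi\|_1\le\|A\beta_{S^*\setminus T}\|_1+\|A(\beta-\beta_{S^*})\|_1+\kappa\|e\|_1=O(\|\beta-\beta_T\|+\|e\|).$$

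ESTIMATE starts from $z=0$ and repeats the following steps $O(\log d)$ times.

1. Compute $\mu=\|\kappa y-Az\|_1$ and $b=(A^\top\mathrm{sign}(\kappa y-Az))_{V(H)}$.
2. Starting from $\Gamma=\emptyset$, add $\mathrm{Head}_{31}(b-b_\Gamma)$ to $\Gamma$ a total of $p$ times.
3. Put $z'=z+\mu b_\Gamma$, and replace $z$ by the restriction of $z'$ to $\mathrm{Tail}_1(z')$.

The running time follows from Lemma 7(a).

At the start of an iteration, $v=\beta_T-z$ is supported in $\mathbb F^{31}$. So (3) applies on $\Omega=\Gamma\cup\mathrm{supp}(v)$. Since $\|b_\Omega\|^2\le\|Ab_\Omega\|_1$, we get $\|b_\Omega\|\le1+\delta$. By the tail guarantee, the error at the end of the iteration is at most $3\|\beta_T-z'\|=3\|v-\mu b_\Gamma\|$.

Suppose first that $\|\xi\|_1<\delta\|v\|$. Then $|\mu-\|v\||\le2\delta\|v\|$, and

$$\langle b,v\rangle=\langle\mathrm{sign}(Av+\xi),Av\rangle\ge\|Av\|_1-2\|\xi\|_1\ge(1-3\delta)\|v\|.$$

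It follows that

$$\big\|b_\Omega-v/\|v\|\big\|^2\le(1+\delta)^2-2(1-3\delta)+1\le9\delta.$$

Each head call increases $\|b_\Gamma\|^2$ by at least $\|b_{\Omega\setminus\Gamma}\|^2/14$, with $\Gamma$ in the latter expression denoting the final set. As $\|b_\Gamma\|^2\le4$, we obtain $\|b_{\Omega\setminus\Gamma}\|^2\le56/p$. Together, these bounds give $\|v-\mu b_\Gamma\|\le\|v\|/6$, so the error halves.

If instead $\|\xi\|_1\ge\delta\|v\|$, then $\mu=O(\|\xi\|_1)$ and the new error is $O(\|\xi\|_1)$. In both cases the new error is at most $\max(\|v\|/2,\,O(\|\xi\|_1))$, which gives the claimed bound.

The cited running times assume polynomially bounded precision. We therefore round the input of each projection to multiples of $d^{-20}$ times its largest entry. This adds $O(d^{-19}(\|\beta\|+\|\xi\|_1))$ to the error in each iteration, which the bound absorbs. ∎

## B. Proofs for Section 4

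### B.1. Proof of Lemma 9

Let $b=\lceil\log d\rceil$, and assume without loss of generality that $M\le d$. Make the parts of each group the leaves, all at depth $J=\lceil\log_bM\rceil\le b$, of a tree with branching at most $b$. Each level of these trees partitions $[d]$ into *nodes*.

For each of the levels $1,\dots,J$, take $R$ tables with $100k$ rows, where $R=\Theta(\log b)$ is odd and sufficiently large. Stack all $JR$ tables in uniformly random order. This gives $O(k\log M)$ rows.

The *score* of a node is the median, over the tables of its level, of the squared observation in its row. LOCATE starts at the listed groups. At each level it keeps the $3k$ highest-scoring children of the nodes kept at the previous level.

*Few false candidates.* Call a table *noisy* if its noise has squared norm above $100\|e\|^2$. At most one percent of the positions in the stack are noisy. So, except with probability $J2^{-\Omega(R)}$, every level has at most $R/10$ noisy tables. Condition on such an order.

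Call a node *light* if it contains no special part and has energy at most $\sigma^2/k$. At most $2k$ nodes per level are not light.

Consider a light node in a table that is not noisy. With probability at least $0.99$, it shares its row with no node containing a special part. The contribution to that row from the remaining nodes and the noise has second moment at most $3\sigma^2/k$. Hence its squared observation exceeds $\theta=100\sigma^2/k$ with probability at most $0.04$. By a Chernoff bound, its score exceeds $\theta$ with probability $2^{-\Omega(R)}$.

There are at most $3kb$ candidates at a level, and they are independent of that level's tables. By Markov's inequality, more than $k$ light candidates score above $\theta$ with probability at most $3b2^{-\Omega(R)}$. Let $\mathcal G$ be the event that the order is as above and this happens at no level. Then $\Pr[\mathcal G]\ge1-1/\log d$. On $\mathcal G$, every candidate scoring above $\theta$ is kept.

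*Little lost energy.* On $\mathcal G$, the part $P$ is lost only if a node containing it scores at most $\theta$. Assume $x_P\ne0$ and put $a=\sqrt\theta/\|x_P\|$. Given the hashing, the observations of such a node are independent Gaussians with variance at least $\|x_P\|^2$. Each has square at most $\theta$ with probability at most $a$, whatever its mean.

The probability of loss is therefore at most $J(4a)^{R/2}$. For $a\le1/16$ this is at most $16a^2$. For $a>1/16$, any probability is at most $256a^2$. ∎

### B.2. Proof of Theorem 10

The partitions, and the edges inside each part of $\mathcal P_t$, are stored with the matrix.

*Finding a vertex set $U$.* If $M_0<\log d$, take $U=[d]$. Otherwise, stack $t$ independent matrices from Lemma 9, where matrix $j$ uses the parts $\mathcal P_j$ and the parameter $100tk_j$. For $j=1$, divide the parts into at most $k_1$ groups of size at most $M_0$, and list all groups. For $j>1$, the groups are the parts of $\mathcal P_{j-1}$, and the list is the previous output. Let $U$ be the union of the last output. In either case,

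$$|U|\le u:=\min(d,\,300tk_tM_t).$$

At level $j$, declare the parts meeting $S$ special. Their expected number is at most $k_j$. So with probability $0.99$, there are at most $100tk_j$ of them at every level.

Apply Lemma 9 with $\sigma_j=\|\beta-\beta_S\|+\|e_j\|$, conditionally on the partitions and the earlier levels. Its events $\mathcal G$ fail with total probability at most $t/\log d=o(1)$. Every vertex of $S\setminus U$ lies in a special part that was lost although its group was listed. The expectation of $\|\beta_{S\setminus U}\|^2$, restricted to the good events, is therefore at most

$$\sum_jk_j\cdot O\Big(\frac{\sigma_j^2}{tk_j}\Big)=O(\Delta^2).$$

By Markov's inequality, $\|\beta_{S\setminus U}\|=O(\Delta)$ with probability $0.98-o(1)$.

*Estimating on $U$.* Let $H$ consist of $U$ and the edges inside its parts. With probability $0.99$, deleting the edges cut by $\mathcal P_t$ splits $F$ into at most $K=100k_t$ components. Each component lies in $H$ or avoids $U$. Hence $S\cap U\in\mathbb F_H(K,5n)$.

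Stack the previous matrix with an independent $Y$, and apply Theorem 8 with $H^*=H$ and $S^*=T=S\cap U$. This gives (1) with probability $0.95-o(1)$.

Since $\log(u/K)=O(\min(\log M_0,\log M_t))=O(\log M_{t-1})$, the number of rows is as claimed. The time bound follows from $|E(H)|\le uM_t$. ∎

### B.3. Proof of Theorem 2

For a grid, take $t=1$ and a randomly shifted partition into cubes of side $\lceil\log d\rceil$. Each edge is cut with probability at most $1/\log d$. So we may take $k_1=g+\lceil2s/\log d\rceil$ and $M_1=\mathrm{polylog}\,d$. Then $k_1\log M_0=O(n)$, and Theorem 10 applies.

For the EMD graph, let $\omega=\max(1,\lceil B/s\rceil)$. Use randomly shifted rectangles of width $\lceil\log d\rceil$ and height $\omega\lceil\log d\rceil$. An edge $f$ is cut with probability at most $(1+w(f)/\omega)/\log d$, so the same $k_1$ works.

If $\omega\le\log d$, the rectangles have polylogarithmic size and we are done. Otherwise, let $\mathcal P_2$ be the partition into singletons, with $k_2=3s$ and $M_2=\log d$. The additional cost is $O(k_2\log M_1)=O(s\log\omega)=O(n)$. ∎

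### B.4. Proof of Lemma 11

By the minimax theorem, it suffices to show the following. For every $\mu:E\to\mathbb R_{\ge0}$, some partition into parts of size $2^{O(r)}$ cuts edges of total $\mu$-mass at most $\frac2r\sum_f\mu(f)\ell(f)$. By continuity we may assume $\mu>0$. Isolated vertices become singleton parts.

Define

$$a(v)=\sum_{f\ni v}\mu(f),\qquad\varphi(v)=\sum_{v'}a(v')\,2^{-\mathrm{dist}(v,v')}.$$

Then $\varphi\ge a$, and $\sum_v\varphi(v)\le4\mu(E)$ by Lemma 6(a). Across an edge $f$, the value $\log_2\varphi$ changes by at most $\ell(f)$.

Divide the vertices into layers according to $\lfloor(\log_2\varphi(v)+\tau)/r\rfloor$, with $\tau$ uniform in $[0,r)$. For some $\tau$, the edges between layers have mass at most $\frac1r\sum_f\mu(f)\ell(f)$. Within a layer $V'$, the function $\varphi$ varies by a factor of at most $2^r$.

For any $q\ge1$, recursive separation deletes at most $|V'|/q$ vertices and leaves components of size $O(q^{1/\alpha})$ (Lipton & Tarjan, 1980; see Dvořák & Sereni, 2020, Theorem 3). Take $q=4r2^r$. Use the components as parts, and make each deleted vertex a singleton.

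The newly cut edges have mass at most the sum of $\varphi$ over the deleted vertices, which is at most $\frac1{4r}\sum_{v\in V'}\varphi(v)$. Summed over all layers, this is at most $\mu(E)/r\le\frac1r\sum_f\mu(f)\ell(f)$. ∎

### B.5. Proof of Theorem 3

Let $r_*=\max(c\varepsilon\log d,\log\log d)$ for a small constant $c$. Put $r_j=2^{1-j}\log(d/g)$, and let $t$ be the first index with $r_t\le r_*$. Then $t=O(\log\frac1\varepsilon)$, and $r_j\ge1$ for all $j\le t$.

Draw partitions from Lemma 11 at scales $r_1,\dots,r_t$, and let $\mathcal P_j$ be the common refinement of the first $j$. It cuts an edge $f$ with probability at most $4\ell(f)/r_j$. By Lemma 6(b) and $gr_j\le n$, we may take

$$k_j=\lceil21n/r_j\rceil,\qquad M_j=\max(\log d,\,2^{O(r_j)}).$$

We have $\log M_{j-1}=O(r_j)$ for every $j$. For $j=1$ this follows from $k_1\ge g$, and for $j>1$ from $2r_j=r_{j-1}>\log\log d$. Theorem 10 now gives $O(t^2n)$ observations and time $\tilde O(n2^{O(r_*)})=\tilde O(sd^\varepsilon)$. ∎

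## C. Proofs for Section 5

### C.1. Proof of Lemma 12

Let $\lambda=1+\ln Q$ and $k'=\lceil C''k\lambda\rceil$ for a large constant $C''$. Draw independent uniform $\zeta_i\in[0,1]$ and put

$$z_i=v_i\sqrt{\min(1/\zeta_i,Q)/\lambda}.$$

This diagonal scaling satisfies $\mathbb Ez_i^2=v_i^2$. We apply a stack of two matrices to $z$:

- the matrix of Lemma 9 with singleton parts, one group, and parameter $k'$;
- a stack of $\Theta(\log d)$ tables with $10k'$ rows each.

A coordinate *passes* one of these tables if the absolute value of its observation exceeds $4\tau$, where $\tau$ is the $k'$-th largest absolute observation in that table. SAMPLE returns the coordinates found by LOCATE that pass at least half of the tables.

**(a)** Put $N_0=\lceil1000k'Q\rceil$ and condition on the scaling. Suppose $N_0$ coordinates $j\ne i$ have $|v_j|\ge|v_i|$. Each of them has $z_j^2\ge z_i^2/Q$.

In one table, let $y^-$ be the observations with the contribution of $i$ removed. Let $\tau^-$ be the $(k'+1)$-th largest absolute entry of $y^-$, so that $\tau^-\le\tau$.

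With probability $0.999$, a given row receives at least $50Q$ of the $N_0$ coordinates. Its entry in $y^-$ then has variance at least $50z_i^2$. Thus each entry is smaller than $|z_i|$ in absolute value with probability at most $0.12$. By Markov's inequality, $\Pr[\tau^-<|z_i|]\le0.12/0.9$.

The row of $i$ is independent of $y^-$, so the entry of $y^-$ there exceeds $\tau^-$ in absolute value with probability at most $0.1$. The Gaussian coefficient of $i$ exceeds 3 in absolute value with probability below $0.003$.

If none of these three events occurs, $i$ does not pass. So $i$ passes each table with probability below $1/4$. A Chernoff bound and a union bound over $i$ prove (a).

**(b)** Call $i\in P$ *drawn* if $\zeta_i\le kv_i^2/W$. Since $Q\ge W/(kv_i^2)$, a drawn coordinate satisfies $z_i^2\ge W/(k\lambda)$. Some coordinate is drawn with probability at least $\frac12\min(1,k\|v_P\|^2/W)$.

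Condition on $i$ being the drawn coordinate of smallest index. Every other $\zeta_j$ is either unconditioned or conditioned to be large, so $\mathbb E\sum_{j\ne i}z_j^2\le\|v\|^2$. By Lemma 9 with the single special part $\{i\}$, LOCATE misses $i$ with probability at most $1/\log d+O(C'/C'')$.

In each table, the observation of $i$ has absolute value at least $|z_i|/10$ with probability at least $0.9$. With probability $1-o(1)$, this holds in at least three quarters of the tables.

Also, $\tau^2\le\|y^-\|^2/(k'-1)$. The expectation of this bound, averaged over the tables, is $O(C'W/k')$. By Markov's inequality, with probability $1-O(C'/C'')$, at least three quarters of the tables have $\tau^2<W/(1600k\lambda)$.

If both statements hold, $i$ passes at least half of the tables. For large $C''$, it is therefore returned with conditional probability at least $1/2$. ∎

### C.2. Proof of Theorem 4

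Assume $\varepsilon\le1$ and let $r=\lceil\frac\varepsilon4\log d\rceil$. Call an edge *short* if its length is at most $r$. By Lemma 6(a), each vertex has at most $2^r$ short edges.

*Pieces.* Euler tours of the trees of $F$ have total length at most $L=10n$. Cut them greedily into walks of length at most $r$, discarding the edge between consecutive walks. This gives at most $g+10n/r$ walks. Assign each vertex of $S$ to one walk that visits it, and call the resulting sets *pieces*.

If $n\ge d^{1-\varepsilon/2}$, apply Theorem 8 to the graph of all short edges, with $u=d$ and $K=g+\lceil10n/r\rceil$. This uses $O(n)$ rows and time $\tilde O(d2^r)=\tilde O(sd^\varepsilon)$.

Otherwise $g\le n<d^{1-\varepsilon/2}$, so (2) gives $g=O(n/\log d)$. The number of pieces is then at most some $K=\Theta(n/\log d)$ depending only on $d$, $n$, and $\varepsilon$. A union of pieces belongs to $\mathbb F_H(K,L)$ whenever $H$ contains their walks.

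*The matrix.* Put

$$k=\lceil K/\log d\rceil,\qquad Q=\lceil2n/k\rceil=O(\log^2d),$$

and let $I$ be a large constant multiple of $\lceil K/k\rceil$. Stack $I$ independent matrices from Lemma 12. They have $O(Ik\log Q\log d)=O(n\log\log d)$ rows in total.

Throughout Algorithm 1, $|U|\le u_0$ for a fixed $u_0=\tilde O(n2^r)$ that bounds $|\Sigma|2^{r+1}$. Stack the samplers with an independent matrix $Y$ for

$$u=(n+u_0+N_0)2^{2r+1},$$

which adds $O(L+K\log d)=O(n)$ rows. None of these matrices depends on $G$. There are $O(\log d)$ rounds, each taking time $\tilde O(u2^r)=\tilde O(sd^\varepsilon)$.

*Reusing $Y$.* Let $V^*$ consist of $S$ and the $u_0+N_0$ coordinates of $\beta$ that are largest in absolute value. Let $H^*$ be the graph of short edges on the vertices within distance $2r$ of $V^*$. It has at most $u$ vertices and is not random. Condition on a matrix $Y$ for which Theorem 8 holds with this $H^*$ and $S^*=S$.

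The residual $\beta-\hat\beta$ agrees with $\beta$ outside $U$. So if $i\notin U\cup V^*$, at least $N_0$ other entries of the residual are as large as entry $i$. Each sampler is independent of the residual it is applied to. By Lemma 12(a), with probability $1-o(1)$ we have $\Sigma\subseteq V^*$ throughout, and hence $H\subseteq H^*$.

Let $W=\|\beta_{S\setminus U}\|^2$ be the *missing energy*. It never increases. The walk of any piece that meets $U$ lies in $H$. Apply Theorem 8 with $T$ equal to the union of these pieces, noting that $T\supseteq S\cap U$. Restricting the estimate to $U$ adds at most $\|\beta-\beta_U\|\le\sqrt W+\Delta$ to the error. Thus, as long as $\Sigma\subseteq V^*$,

$$\|\beta-\hat\beta\|^2=O(W+\Delta^2). \tag{4}$$

This also holds before the first round.

*Progress.* At least half of the rounds are *quiet*, meaning that $\|e_j\|^2\le4\|e\|^2$. Call a round *active* if it is quiet and starts with $\Sigma\subseteq V^*$ and $W>\Delta^2$. By (4), Lemma 12(b) applies in every active round with a fixed constant $C'$.

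In such a round, define for each piece $P$

$$P'=\{i\in P\setminus U:\beta_i^2\ge W/(kQ)\},\qquad a_P=\|\beta_{P'}\|^2/W.$$

Since $|S|\le n\le kQ/2$, we have $\sum_Pa_P\ge1/2$. Say that $P$ is *caught* if an element of $P'$ is returned. A caught piece lies in $U$ from then on. The *gain* of the round is $\sum_{P\text{ caught}}\max(1/k,a_P)$. Given the past, its expectation is at least

$$\sum_P\tfrac14\min(1,ka_P)\max(1/k,a_P)=\tfrac14\sum_Pa_P\ge\tfrac18.$$

We now bound the total gain deterministically. Each piece is caught at most once. So the terms $1/k$ sum to at most $K/k$, and the terms $a_P$ sum to at most $K$.

Moreover, an active round multiplies $W$ by at most $\exp(-\sum_{P\text{ caught}}a_P)$, and it starts with $d^{-20}\|\beta\|^2<W\le\|\beta\|^2$. So the terms $a_P$ also sum to at most $20\ln d+1$. Since $K/k\ge\frac12\min(K,\log d)$, the total gain is $O(K/k)$.

The expected number of active rounds is therefore $O(K/k)$. By Markov's inequality and the choice of $I$, with probability $0.99$ there are fewer than $I/2$. If also $\Sigma\subseteq V^*$ throughout, some quiet round starts with $W\le\Delta^2$. Then (4) gives (1). The total success probability is at least $0.97-o(1)$. ∎

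## D. Proof of Theorem 5

*The instance.* Let $h=\lfloor\log d\rfloor$, $N=\lfloor d/(2h)\rfloor$, and $K=\lfloor s/(3h)\rfloor$. Take a heap-shaped binary tree on $d-Nh$ vertices. Attach a path of $h$ new vertices, called a *leg*, to each of $N$ leaves. Any $K$ legs lie in a connected set of at most $K(2h+1)\le s$ vertices.

Assign the labels $[d]$ to the positions of the tree uniformly at random, and choose a uniformly random ordered list of $K$ distinct legs. For a number $k\le h$ fixed below, *mark* the first $k$ vertices of each chosen leg. Let $\beta^\circ$ equal $(Kk)^{-1/2}$ on the marked vertices and zero elsewhere. Put

$$\beta=\beta^\circ+\nu,\qquad\nu\sim N(0,\sigma^2I_d/d),\qquad\sigma=1/(10C),\qquad e=0.$$

With probability $0.9-o(1)$, guarantee (1) holds and $\|\nu\|\le1.1\sigma$. Then $\|\hat\beta-\beta^\circ\|\le1/4$, so the output contains a marked vertex from at least $15/16$ of the chosen legs. By symmetry,

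$$\Pr[\mathrm{supp}(\hat\beta)\text{ contains a marked vertex of the first leg}]\ge0.8. \tag{5}$$

*Choosing $k$.* Let $\pi_v$ be the $v$-th diagonal entry of the orthogonal projection onto the row space of $X$, so $\sum_v\pi_v\le m$. Put $\tau=\frac\varepsilon4\ln d$ and $a_v=\pi_vd/(\sigma^2K\tau)$. Call a label $v$ *loud for $k$* if $k<a_v$, and let $f_k$ be the expected fraction of such labels. The powers of two below $a_v$ sum to at most $2a_v$, so

$$\sum_{k=1,2,4,\dots}kf_k\le\frac{2m}{\sigma^2K\tau}.$$

Suppose for contradiction that $m\le\sigma^2K\tau(\log h)/20$. Then some power of two $k\le h$ has $kf_k\le0.1$. Fix this $k$, which depends only on the distribution of $X$. The labeling is independent of $X$, so the first leg has a loud marked vertex with probability at most $0.1$.

*Queries.* We strengthen the oracle. A query names either a position or a label and reveals the corresponding (position, label) pair. Four such queries simulate an adjacency query. We also make the decoder query every label in its output. It then makes at most $q=5d^{1-\varepsilon}$ queries.

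For $i\le k$, let $\mathcal E_i$ be the event that the $i$-th marked vertex of the first leg is not loud and is the first marked vertex of that leg to be revealed. By (5),

$$\sum_{i\le k}\Pr[\mathcal E_i]\ge0.7. \tag{6}$$

*Removing one coefficient.* Let $\Pr_i$ refer to the same experiment with the entry of $\beta^\circ$ at that vertex set to zero. Condition on $X$, $\nu$, the decoder's coins, the other chosen legs, and the labels of all other marked vertices. This fixes $y$.

Consider any transcript, and condition also on no marked vertex of the first leg having been revealed. By symmetry, this leg is uniform among at least $N-K-q$ legs. The label of its $i$-th vertex is uniform among at least $d-s-q$ labels. So the next query, of either kind, reveals that vertex with probability at most $2/N$. Hence

$$\Pr\nolimits_i[\mathcal E_i]\le2q/N=O(d^{-\varepsilon}\log d).$$

*Restoring the coefficient.* Condition on everything except $\nu$, and let $v$ be the label of the vertex. The observations are a function of the projection of $\beta$ onto the row space of $X$. In both experiments this projection is Gaussian, with covariance $\sigma^2/d$ times the identity on that space. The two means are at squared distance $\pi_v/(Kk)$.

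The likelihood ratio therefore has second moment $\exp(\pi_vd/(\sigma^2Kk))$. If $v$ is not loud, this is at most $\exp(\tau)=d^{\varepsilon/4}$. By the Cauchy–Schwarz inequality,

$$\Pr[\mathcal E_i]\le\big(d^{\varepsilon/4}\Pr\nolimits_i[\mathcal E_i]\big)^{1/2}=O\big(d^{-3\varepsilon/8}\sqrt{\log d}\big).$$

Summing over $i\le k\le\log d$ gives $o(1)$, contradicting (6). Thus

$$m>\sigma^2K\tau(\log h)/20=\Omega(\varepsilon C^{-2}s\log\log d).$$

*Gaussian matrices.* The bound just proved gives $m\ge\log d$ for large $d$. For an i.i.d. Gaussian matrix, the row space is uniformly random, so with probability $1-o(1)$ all $\pi_v$ are $O(m/d)$. Take $k=h$. If $m$ is at most a sufficiently small multiple of $\sigma^2K\tau h$, then with probability $1-o(1)$ no label is loud, and the same contradiction follows. Hence $m=\Omega(s\log d)$. ∎
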